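\documentclass[aps,pre,preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The best rate at which belief propagation decodes tree-like multilayer perceptron codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica method predicts that several error correcting codes built from tree-like multilayer perceptrons saturate the Shannon bound under optimal decoding. Here the best rate under belief propagation (BP) is investigated when the output function and the number $K$ of hidden units may be chosen freely. The inputs are independent random signs, the network is fixed as the codeword length grows, and the channel is a Binary Asymmetric Channel with nonzero flip probabilities and capacity $C>0$. Decoding means an arbitrarily small bit error rate. For sign hidden units, the supremum of the decodable rates is proved to be exactly $\eta C$, where $\eta\approx0.90$ is an explicit constant that does not depend on the channel. For hidden units with $Q$ output values, the optimal gap to capacity lies between constant multiples of $1/(Q^2\ln Q)$ and $(\ln Q)/Q^2$. For arbitrary hidden units the gap is at least of order $1/K$. The limits hold for all first-order decoders with a fixed number of steps.
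\end{abstract}

\maketitle

\section{Introduction}

Shannon's theorem \cite{Shannon} gives the largest rate at which information can cross a noisy channel, but it places no limit on the work done by the decoder. Since Sourlas \cite{Sourlas} related codes to spin glasses, statistical mechanics has provided a way to separate two thresholds of a code. One belongs to the optimal decoder, and the other to iterative algorithms such as belief propagation (BP).

Cousseau, Mimura and Okada \cite{CMO} studied the first threshold for five tree-like multilayer perceptrons on the Binary Asymmetric Channel (BAC). The message is the weight vector of the network, and the codeword lists its outputs on random inputs. The hidden units use either the sign function or a two-valued, hat-shaped function. Their replica calculation predicts Shannon optimal performance for several of these networks. They left open the performance of BP and its dependence on the number $K$ of hidden units.

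Mimura et al.\ \cite{MCO} later ran BP on some of these codes. On a channel of capacity about $0.4$, decoding with $K=1$ deteriorated above rate $0.25$, and larger networks did worse. A rigorous theory for a given network has since been developed. Barbier et al.\ \cite{BKMMZ} treated the simple perceptron, where the noiseless BP threshold for the sign function corresponds to a rate of about $0.67$. Aubin et al.\ \cite{Aubin} and Troiani et al.\ \cite{Troiani} treated networks with several hidden units. Celentano, Montanari and Wu \cite{CMW,MW} showed that, for generalized linear models, BP is optimal among first-order methods.

These works evaluate a network that has already been chosen. Experience with other dense codes suggests that a better design might close the gap. Sparse superposition codes reach the capacity of the Gaussian channel under message passing when their power is suitably allocated \cite{Rush}. Barbier et al.\ \cite{BDM} showed that spatial coupling raises their state evolution threshold to the optimal one on a wide class of channels.

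The present paper optimizes over the design of the tree. We allow every $K$ and every output function. This class includes spatially coupled arrangements, since some hidden units can decide which of the others enter each codeword bit. For a BAC with nonzero flip probabilities, random $\pm1$ inputs, and a network that is fixed as the length grows, we prove three results on the rates at which BP makes the bit error rate arbitrarily small.

(I) With sign hidden units, their supremum is exactly $\eta C$. The constant $\eta\approx0.90$ is the same for all these channels.

(II) With arbitrary $Q$-valued hidden units, the best gap to capacity is $Q^{-2}$ up to logarithmic factors. In particular, all five networks of \cite{CMO} have a gap that stays positive as $K$ grows.

(III) With $K$ hidden units of any kind, the gap is at least a constant times $1/K$.

To our knowledge, neither the optimum in (I) nor a gap that is uniform in $K$ and in the output function was known. Several of our tools are borrowed. The upper bounds on the rate start from an area argument of the kind used in \cite{Ashikhmin,Bhattad}, and (II) and (III) adapt the rotation argument of Kindler and O'Donnell \cite{KO}. The construction uses geometrically decreasing weights, as in power allocation \cite{Caire,Rush}. It also uses a periodic one-bit output, as in the quantizers of Boufounos \cite{Boufounos} and the square wave perceptron \cite{SWP}.

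Section \ref{sec:model} describes the codes and Section \ref{sec:bp} the decoders. Section \ref{sec:tools} develops the analytical tools. Section \ref{sec:main} states the theorems and locates the best possible transition, and Section \ref{sec:end} discusses their scope. The two longer calculations are given in the appendices.

\section{Error correcting codes using tree-like multilayer perceptrons}\label{sec:model}

The message $\bm s=(\bm s_1,\ldots,\bm s_K)$ is uniform on $\{-1,1\}^N$ and is divided into $K$ blocks of length $N/K$. The input vectors $\bm x_l^\mu$ have independent uniform $\pm1$ entries and are known to the decoder. For $\mu=1,\ldots,M$, the codeword bit is
\begin{equation}
y_0^\mu=\F(u_1^\mu,\ldots,u_K^\mu),\qquad u_l^\mu=\sqrt{K/N}\,\bm s_l\cdot\bm x_l^\mu ,
\end{equation}
where
\begin{equation}
\F(u_1,\ldots,u_K)=G\bigl(f_1(u_1),\ldots,f_K(u_K)\bigr)\in\{-1,1\}.
\end{equation}
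We call the $f_l$ the hidden units and $G$ the output function. The only general assumption is that $\F$ is continuous almost everywhere. The network is fixed while $N,M\to\infty$ with $N/M\to R>0$.

The BAC flips $1$ with probability $p$ and $-1$ with probability $r$, so that
\begin{equation}
W(y|y_0)=\frac12+\frac y2\left[(1-p-r)y_0+r-p\right].
\end{equation}
Throughout, $p,r>0$ and $p+r<1$. The capacity $C$ is measured in bits, and every other information quantity in nats. We put $\lambda=\min\{p(1-p),r(1-r)\}$. The letter $\xi$ denotes standard Gaussian variables.

\section{Belief propagation decoding}\label{sec:bp}

The overlap obtained by observing a uniform sign in Gaussian noise at signal-to-noise ratio (SNR) $x$ is
\begin{equation}
g(x)=\E\tanh(x+\sqrt x\,\xi)=1-e^{-x/2}\,\E\frac1{\cosh(\sqrt x\,\xi)} .
\end{equation}
This is an increasing bijection from $[0,\infty)$ to $[0,1)$. The second expression gives $1-x\le1-g(x)\le e^{-x/2}$. The relation between mutual information and mean square error \cite{GSV} gives $\int_0^\infty(1-g)\,dx=2\ln2$. Hence
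\begin{equation}
q\le g^{-1}(q)\le2\ln\frac1{1-q},\qquad \int_0^1g^{-1}(q)\,dq=2\ln2. \label{gfacts}
\end{equation}

To describe one codeword bit, take independent standard Brownian motions $B_1,\ldots,B_K$. Put $U_l=B_l(1)$ and draw $Y$ from $W(\cdot|\F(U))$. At overlaps $q\in[0,1]^K$, the known part of $U_l$ is $P_l=B_l(q_l)$. Define
\begin{equation}
Z_y(P)=\Pr(Y=y|P),\qquad \psi(q)=I(Y;P),
\end{equation}
and, when $q_l<1$,
\begin{equation}
v_l(q)=\frac{\partial\ln Z_Y(P)}{\partial P_l}=\frac{\E[U_l-P_l\,|\,Y,P]}{1-q_l},\qquad \Phi_l(q)=\E\,v_l(q)^2 . \label{vdef}
\end{equation}
The two expressions for $v_l$ agree by Gaussian integration by parts.

Let $X_l$ be the matrix with rows $\sqrt{K/N}\,\bm x_l^\mu$. To break the sign symmetries that many networks have, we allow the decoder a weak hint $\bm h=\epsilon\bm s+\sqrt\epsilon\,\bm\xi$. In its approximate message passing form \cite{Rangan,Aubin}, BP starts from $\bm m^0=0$, $\bm v^{-1}=0$ and iterates
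\begin{align}
\bm P_l^t&=X_l\bm m_l^t-(1-q_l^t)\bm v_l^{t-1},\nonumber\\
\bm m_l^{t+1}&=\tanh\left(\bm h_l+X_l^{\mathsf T}\bm v_l^t+\frac KR\Phi_l(q^t)\,\bm m_l^t\right). \label{bp}
\end{align}
Here $\bm v_l^t$ is the function $v_l(q^t)$ evaluated on each row of $(\bm y,\bm P_1^t,\ldots,\bm P_K^t)$, and $q^t$ follows the state evolution
\begin{equation}
q^0=0,\qquad q_l^{t+1}=g\left(\epsilon+\frac KR\Phi_l(q^t)\right). \label{se}
\end{equation}
Each iteration takes $O(MN)$ operations.

More generally, a \emph{first-order decoder} \cite{CMW} performs a fixed finite sequence of multiplications by the $X_l$ and their transposes. A vector multiplied by $X_l$ is an entrywise function of $\bm h_l$ and the earlier products by $X_l^{\mathsf T}$, and so is the final estimate of $\bm s_l$. A vector multiplied by $X_l^{\mathsf T}$ is an entrywise function of $\bm y$ and the earlier products by $X_1,\ldots,X_K$. These functions are independent of $N$ and bounded, with bounded continuous derivatives.

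\begin{proposition}\label{prop:se}
For fixed $t$ and $\epsilon\ge0$, the mean square error per entry of $\bm m_l^t$ converges in probability to $1-q_l^t$. No first-order decoder with fewer than $t$ multiplications by transposes has a smaller limiting error on block $l$.
\end{proposition}

Appendix \ref{app:se} derives this from a known state evolution theorem. We call $R$ \emph{decodable} by a network if $q^t\to(1,\ldots,1)$ for every $\epsilon>0$. Enough iterations then make the bit error rate of $\sgn\bm m^t$ as small as desired. If $R$ is not decodable, the error of all first-order decoders stays bounded away from zero, even with a hint of some positive strength. The networks constructed below need no hint: they succeed at $\epsilon=0$.

\section{Analytical evaluation}\label{sec:tools}

\subsection{Information along the decoding path}

\begin{lemma}\label{lem:basic}
The function $\Phi_l$ is nondecreasing in every coordinate and continuous along increasing sequences in its domain. The function $\psi$ is continuous, and $\partial\psi/\partial q_l=\Phi_l/2$. For any bounded function $T$ of $(Y,P)$,
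\begin{equation}
\bigl(\E[T(U_l-P_l)]\bigr)^2\le(1-q_l)^2\,\Phi_l(q)\,\E T^2. \label{test}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G_q$ be generated by $Y$ and the paths of the $B_l$ up to the times $q_l$. By the Markov property we may condition on $\mathcal G_q$ in (\ref{vdef}). Given also $U$, the remaining paths are Brownian bridges, whose means are linear in time. Hence $v_l(q)=\E[v_l(q')|\mathcal G_q]$ whenever $q\le q'$ and $q_l'<1$. Jensen's inequality and martingale convergence give the first assertion.

Next, $\psi=H(Y)+\E\sum_yZ_y\ln Z_y$, where $Z_y$ is bounded away from zero and is $L^2$-continuous in $q$. As $q_l$ increases, $dZ_y=(\partial_lZ_y)\,dB_l$, and It\^o's formula gives the derivative. Finally, (\ref{test}) is the Cauchy--Schwarz inequality.
\end{proof}

By the lemma, $q^t$ increases with $t$ and with $\epsilon$. Suppose that $R$ is decodable, and fix $0<\epsilon\le1/4$. Join $q^t$ to $q^{t+1}$ by raising the coordinates one at a time. This gives an increasing path from $0$ to $(1,\ldots,1)$, which we call the \emph{decoding path}. While coordinate $l$ moves, we have $q\ge q^t$ and $q_l\le q_l^{t+1}$, so
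\begin{equation}
\frac KR\Phi_l(q)\ge g^{-1}(q_l)-\epsilon. \label{drive}
\end{equation}
Integrating the gradient of $\psi$ along the path gives
\begin{equation}
C\ln2\ge I(Y;U)=\sum_{l=1}^K\frac12\int_{\rm path}\Phi_l\,dq_l . \label{area}
\end{equation}
Equations (\ref{gfacts}), (\ref{drive}) and (\ref{area}) recover $R\le C$. To approach capacity, (\ref{drive}) must be nearly an equality along the path. The next two lemmas show what prevents this.

\subsection{Response of a sign hidden unit}

Call $f$ \emph{admissible} if it is a nondecreasing step function with finitely many values, is odd away from its jumps, has a jump at $0$, and satisfies $\E f(\xi)^2=1$. The sign function is admissible. At overlap $q<1$, put $\hat f(P)=\E_\xi f(P+\sqrt{1-q}\,\xi)$. With $P\sim\mathcal N(0,q)$, define
\begin{equation}
\rho_f(q)=\E\hat f(P)^2,\qquad\text{so that}\qquad\rho_f'(q)=\E\hat f'(P)^2 .
\end{equation}
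Then $\rho_f(0)=0$, $\rho_f(1)=1$ and $\rho_{\sgn}(q)=(2/\pi)\arcsin q$. We also define
\begin{equation}
a_f(q)=\max_{0\le t\le q}\frac{g^{-1}(t)}{\rho_f'(t)},\qquad \bar a_f=\sup_{q<1}a_f(q),\qquad A_f=\int_0^1a_f(q)\rho_f'(q)\,dq . \label{Af}
\end{equation}
If the jump at $0$ is at least $2d$, then $\hat f'\ge d\,\widehat{\sgn}{}'$, and therefore
\begin{equation}
\rho_f'(q)\ge\frac{2d^2}{\pi\sqrt{1-q^2}} . \label{jump}
\end{equation}
With (\ref{gfacts}), this shows that $g^{-1}/\rho_f'\to0$ as $q\to1$. Consequently $\bar a_f$ is finite and $A_f>2\ln2$.

\begin{lemma}\label{lem:sign}
If $f_l=\sgn$, then $\Phi_l(q)/\rho_{\sgn}'(q_l)$ is nondecreasing in every coordinate of $q$, whatever the rest of the network.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, only the dependence on $q_l$ needs to be checked. Condition on the other coordinates of $P$. Then
\begin{equation}
Z_y=\alpha_y+\beta_y\,m(t),\qquad m(t)=\operatorname{erf}(t/\sqrt2),\qquad t=\frac{P_l}{\sqrt{1-q_l}},
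\end{equation}
where $\alpha_y>|\beta_y|$ and neither coefficient depends on $q_l$. Thus
\begin{equation}
\Phi_l=\E\left[\Bigl(\frac{\partial m}{\partial P_l}\Bigr)^2\sum_y\frac{\beta_y^2}{\alpha_y+\beta_ym(t)}\right].
\end{equation}
The first factor is proportional to $e^{-t^2}$ and has mean $\rho_{\sgn}'(q_l)$. Absorbing it into the law of $t$ changes the variance of $t$ from $q_l/(1-q_l)$ to $q_l/(1+q_l)$. Averaging the contributions of $t$ and $-t$ now gives
\begin{equation}
\frac{\Phi_l(q)}{\rho_{\sgn}'(q_l)}=\E\sum_y\frac{\alpha_y\beta_y^2}{\alpha_y^2-\beta_y^2\,m\bigl(\xi\sqrt{q_l/(1+q_l)}\bigr)^2}.
\end{equation}
The integrand is nondecreasing in $q_l$.
\end{proof}

\subsection{Response of units with finitely many values}

Take a set $\mathcal L$ of hidden units and fix the overlaps outside $\mathcal L$. Let $h(\delta)$ be the increase of $\psi$ when all the overlaps in $\mathcal L$ go from $1-\delta$ to $1$.

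\begin{lemma}\label{lem:rough}
Suppose that, for each value of $(P_l)_{l\notin\mathcal L}$, the probability
$Z=\Pr\bigl(Y=1\,|\,U_{\mathcal L},(P_l)_{l\notin\mathcal L}\bigr)$
takes at most $Q$ values as a function of $U_{\mathcal L}$. Then
\begin{equation}
h(\delta)\ge\frac{\lambda\sqrt\delta}{2Q}\,h(1)\qquad(0<\delta\le1).
\end{equation}
\end{lemma}

\begin{proof}
Let $V(\delta)=\E\operatorname{Var}(Z|P)$, with overlaps $1-\delta$ on $\mathcal L$. It is nondecreasing in $\delta$. The quantity $h(\delta)$ is the mean relative entropy between Bernoulli laws with parameters $Z$ and $\E[Z|P]$, both in $[r,1-p]$. Pinsker's inequality and the $\chi^2$ bound give
\begin{equation}
2V(\delta)\le h(\delta)\le V(\delta)/\lambda. \label{pinsker}
\end{equation}

Let $n=\lceil\pi/\sqrt{8\delta}\,\rceil\le3/\sqrt\delta$ and $\theta=\pi/(2n)$, so that $1-\cos\theta\le\delta$. Take independent Gaussian vectors $\bm\xi,\bm\xi'$, and let $Z_i$ be the value of $Z$ at $U_{\mathcal L}=\bm\xi\cos i\theta+\bm\xi'\sin i\theta$. The sequence $Z_0,\ldots,Z_n$ visits at most $Q$ values. Erasing its loops writes $Z_n-Z_0$ as a sum of fewer than $Q$ of its increments. Hence
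\begin{equation}
(Z_n-Z_0)^2\le Q\sum_{i=1}^n(Z_i-Z_{i-1})^2 .
\end{equation}
The two end vectors are independent, and consecutive vectors have correlation $\cos\theta$. Taking expectations gives $V(1)\le QnV(1-\cos\theta)\le QnV(\delta)$. The lemma follows from (\ref{pinsker}).
\end{proof}

\section{Phase transition}\label{sec:main}

Let $R_{\sgn}$ be the supremum of the decodable rates over all $K$ and all output functions, when every hidden unit is the sign function. Let $R_Q$ be the corresponding supremum when each hidden unit may be any function with at most $Q$ values.

\begin{theorem}\label{thm:sign}
For every BAC with $p,r>0$ and $p+r<1$, we have $R_{\sgn}=\eta C$, where
\begin{equation}
\eta=\frac{2\ln2}{A_{\sgn}}<1,\qquad
A_{\sgn}=\int_0^1\frac{\max_{0\le t\le q}\bigl[g^{-1}(t)\sqrt{1-t^2}\bigr]}{\sqrt{1-q^2}}\,dq .
\end{equation}
\end{theorem}

Numerically, the expression in square brackets peaks near $t=0.91$, and $A_{\sgn}\approx1.54$, $\eta\approx0.90$. The proofs do not use these values.

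\begin{theorem}\label{thm:Q}
For every such channel there are $c_1,c_2>0$ such that, for all $Q\ge2$,
\begin{equation}
\frac{c_1}{Q^2\ln Q}\le C-R_Q\le\frac{c_2\ln Q}{Q^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:K}
For every such channel there is $c_3>0$ such that any rate decodable by a network with $K$ hidden units, real-valued or not, satisfies $R\le C-c_3/K$.
\end{theorem}

We first bound the rates from above, and then construct the networks.

\subsection{Bound for sign hidden units}

By Lemma \ref{lem:sign}, the ratio $\Phi_l/\rho_{\sgn}'(q_l)$ never decreases along the decoding path. It is therefore at least as large as any value that (\ref{drive}) required earlier. Since $\rho_{\sgn}'\ge2/\pi$, while coordinate $l$ moves we have
\begin{equation}
\frac KR\Phi_l(q)\ge\left(a_{\sgn}(q_l)-\frac{\pi\epsilon}2\right)\rho_{\sgn}'(q_l).
\end{equation}
Substitution into (\ref{area}) gives $C\ln2\ge(R/2)(A_{\sgn}-\pi\epsilon/2)$. Letting $\epsilon\to0$ proves $R_{\sgn}\le\eta C$.

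In physical terms, each block must pass a spinodal point of its own. A field strong enough to carry it past that point supplies more information than it needs afterwards, and the excess is lost.

\subsection{Bound for $Q$-valued hidden units}

By (\ref{gfacts}),
\begin{equation}
S(\delta)\equiv\frac12\int_{1-\delta}^1g^{-1}(q)\,dq\le\int_0^\delta\ln\frac1t\,dt=\delta\ln\frac e\delta . \label{S}
\end{equation}
Fix $l$, and let $q^\circ$ be the point of the path at which $q_l$ reaches $1/2$. Define $h$ with $\mathcal L=\{l\}$ and the other overlaps fixed at $q^\circ$. Lemma \ref{lem:basic} and (\ref{drive}) give
\begin{equation}
h(1)\ge\frac14\Phi_l(q^\circ)\ge\frac R{16K}.
\end{equation}
Let $\delta\le1/2$. The other overlaps only increase after $q^\circ$, so the range $q_l\ge1-\delta$ contributes at least $h(\delta)$ to the $l$th term of (\ref{area}). Lemma \ref{lem:rough} applies, because $Z$ depends on $U_l$ only through $f_l(U_l)$. On the rest of the range we use (\ref{drive}). Summing over $l$ and letting $\epsilon\to0$, we obtain
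\begin{equation}
C\ln2\ge R\left[\ln2-\delta\ln\frac e\delta+\frac{\lambda\sqrt\delta}{32Q}\right].
\end{equation}

Take $\sqrt\delta=b/(Q\ln Q)$ with $0<b<1/2$. Then $\ln(e/\delta)\le[6+3\ln(1/b)]\ln Q$. If $b$ is small enough, depending only on $\lambda$, the bracket is at least $\ln2+\lambda b/(64Q^2\ln Q)$. This proves the first inequality of Theorem \ref{thm:Q}.

\subsection{Bound for arbitrary hidden units}

Take any $\mathcal L$ and set the overlaps outside it to $1$. Then $Z$ takes only the values $r$ and $1-p$, so Lemma \ref{lem:rough} applies with $Q=2$. Move the coordinates in $\mathcal L$ as on the decoding path. Inequality (\ref{drive}) still holds by monotonicity, so $h(1)\ge(\ln2-\epsilon/2)R|\mathcal L|/K\ge R|\mathcal L|/(2K)$. Therefore
\begin{equation}
h(t)\ge\frac{\lambda R}{8K}\sqrt t\,|\mathcal L|. \label{hset}
\end{equation}

Choose $\delta_0\in(0,1)$ with $\int_0^{\delta_0}t^{-1/2}\ln(1/t)\,dt\le\lambda/16$. Let $q$ be a point of the decoding path with $\max_l(1-q_l)=\delta_0$. Put
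\begin{equation}
\mathcal L_t=\{l:1-q_l\ge t\},\qquad \Theta=\sup_{t>0}\sqrt t\,|\mathcal L_t|\ge\sqrt{\delta_0}.
\end{equation}
Since $\psi$ is monotone, (\ref{hset}) applied to each $\mathcal L_t$ gives $I(Y;U)-\psi(q)\ge\lambda R\Theta/(8K)$. On the other hand,
\begin{equation}
\sum_lS(1-q_l)\le\int_0^{\delta_0}|\mathcal L_t|\ln\frac1t\,dt\le\frac{\lambda\Theta}{16}.
\end{equation}
Integrating (\ref{drive}) up to $q$ thus gives $\psi(q)\ge R(\ln2-\epsilon/2)-\lambda R\Theta/(16K)$. We add the two bounds and let $\epsilon\to0$ to get
\begin{equation}
C\ln2\ge R\left(\ln2+\frac{\lambda\sqrt{\delta_0}}{16K}\right),
\end{equation}
which proves Theorem \ref{thm:K}.

\subsection{Tuning of a committee tree with a periodic output unit}\label{sec:net}

\begin{proposition}\label{prop:ach}
Let $f$ be admissible and $0<R<2C\ln2/A_f$. There is a finite network, all of whose hidden units equal $f$, for which the recursion (\ref{se}) with $\epsilon=0$ converges to $(1,\ldots,1)$.
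\end{proposition}

Taking $f=\sgn$ completes the proof of Theorem \ref{thm:sign}. We describe the network here and analyze it in Appendix \ref{app:wave}.

Let $\chi_k$ be the periodically repeated hat function. It equals $1$ on $[-k,k)$ modulo $2\pi$ and $-1$ elsewhere. Let $J$ and $n$ be powers of two, and let $\kappa>0$ and $\Lambda>1$. The hidden units form four groups.

\begin{itemize}
\item There are $K'$ \emph{data units}. They form the weighted committee sum
\begin{equation}
z=\sum_{l=1}^{K'}w_lf(u_l),\qquad w_l=e^{-\kappa l/2}.
\end{equation}
\item There are $\log_2J$ \emph{frequency units}. Their signs encode $i\in\{0,\ldots,J-1\}$, and we put $\omega^2=(\kappa/\Lambda)e^{\kappa i}$.
\item There are $\log_2n$ \emph{phase units}. Their signs encode $\phi\in\{0,2\pi/n,\ldots,2\pi(n-1)/n\}$.
\item There are $b$ \emph{selector units}.
\end{itemize}

If all selectors are positive, the codeword bit is a \emph{pilot bit}. It is the majority of the signs of the frequency units, the phase units and the last $m$ data units, an odd number in all. Otherwise it is the \emph{data bit}
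\begin{equation}
y_0=\chi_k(\omega z+\phi).
\end{equation}
The sign of $f(u)$ is the sign of $u$, so this rule is an output function $G$.

BP first recovers the selectors and the units that enter the majority, and so learns $\omega$ and $\phi$ for each bit. The remaining blocks are then decoded in order of decreasing weight. At each stage, the useful bits are those whose period is comparable to the current uncertainty in $z$. The parameter $k$ matches the bias of the codeword to the channel, as it does in \cite{CMO}.

\subsection{Tuning of $Q$-valued hidden units}

For the second inequality of Theorem \ref{thm:Q}, it suffices to treat large even $Q$. Cut the real line at the points $\tan(\pi i/Q)$, $|i|<Q/2$. Let $f_0(u)$ be the Gaussian conditional mean on the cell containing $u$. The endpoint of that cell nearest to zero lies within $(\pi/Q)(1+u^2)$ of $u$, so
\begin{equation}
\Delta\equiv\E(\xi-f_0(\xi))^2\le6\pi^2/Q^2 .
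\end{equation}
The function $f=f_0/\sqrt{1-\Delta}$ is admissible, and
\begin{equation}
\rho_f'(q)\ge(\E\hat f')^2=(\E\,\xi f(\xi))^2=1-\Delta. \label{lin}
\end{equation}
Its jump at $0$ is asymptotic to $\pi/Q$, so (\ref{jump}) holds with $d=1/Q$. We bound $g^{-1}$ by (\ref{gfacts}), and use (\ref{lin}) when $1-q\ge Q^{-4}$ and (\ref{jump}) otherwise. This gives $\bar a_f=O(\ln Q)$. Equation (\ref{lin}) also gives $(1-\Delta)a_f\le g^{-1}$. Hence
\begin{equation}
A_f=\int_0^1(1-\Delta)a_f\,dq+\int_0^1a_f\,[\rho_f'-(1-\Delta)]\,dq\le2\ln2+\bar a_f\Delta .
\end{equation}
Proposition \ref{prop:ach} now yields $C-R_Q=O(Q^{-2}\ln Q)$, which completes the proof of Theorem \ref{thm:Q}.

\section{Conclusion and Discussion}\label{sec:end}

We determined how far the design of a tree with sign hidden units can improve BP decoding on a BAC with nonzero flip probabilities. Every rate below $\eta C\approx0.90\,C$ is reached by some finite network, and no rate above it is reached by any. Additional hidden units can therefore be put to good use, although they were harmful for the output functions simulated in \cite{MCO}. The remaining gap is governed by the number of values that a hidden unit passes on. It persists for non-monotonic two-valued units, and it decreases as $Q^{-2}$, up to logarithms, for monotonic $Q$-valued ones.

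Our upper bounds on the rate concern first-order decoders with a fixed number of steps. They do not exclude every polynomial-time algorithm. As in \cite{CMO}, success is measured by the overlap, and we make no claim about the block error probability. The construction is asymptotic and uses a large $K$. The best rate for hat-shaped hidden units and the exact logarithmic factor in Theorem \ref{thm:Q} remain to be found.

\appendix

\section{Decoding of the committee tree with a periodic output unit}\label{app:wave}

We prove Proposition \ref{prop:ach}. The subscript $f$ is dropped from $\rho_f$, $\bar a_f$ and $A_f$.

\subsection{Choice of the parameters}

Choose $0<\tau<\min\{\bar a,1/10\}$ such that
\begin{equation}
(1-9\tau)\,2C\ln2\ge(1+\tau)R(A+\tau). \label{tau}
\end{equation}
For $\nu>0$ define
\begin{equation}
\zeta_y(\theta,\nu)=\E\,W\bigl(y|\chi_k(\theta+\sqrt\nu\,\xi)\bigr),\qquad
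j(\nu)=\int_0^{2\pi}\frac{d\theta}{2\pi}\sum_y\frac{(\partial_\theta\zeta_y)^2}{\zeta_y}.
\end{equation}
By the heat equation, $j/2$ is the derivative in $\nu$ of the entropy of $\zeta$, averaged over $\theta$. This average goes from $H(Y|y_0)$ to $H(Y)$, both computed for the input law $\Pr(y_0=1)=k/\pi$. Thus $\int_0^\infty j\,d\nu$ is twice the mutual information of that input law. We can therefore choose a dyadic multiple $k\in(0,\pi)$ of $\pi$, with $k\ne\pi/2$, and then $\Lambda$, such that
\begin{equation}
\mathcal J\equiv\int_{1/\Lambda}^{\Lambda}j(\nu)\,d\nu\ge(1-\tau)\,2C\ln2. \label{Jcal}
\end{equation}
Take $b$ with $2^{-b}\le\tau$.

Next we choose $\kappa\le\tau$ small, and then $n$ large with $k$ a multiple of $\pi/n$. The requirements on $\kappa$ and $n$ appear below and do not involve $J$. Fix an integer $J_0$ with $\kappa e^{\kappa(J_0-1)}\ge\Lambda^2$, and put $K'=J-J_0$. Let $m$ be the smallest integer at least $[\ln(\bar a/\tau)+2]/\kappa$ for which the size $L$ of the majority is odd. Finally, take $J$ large. Then
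\begin{equation}
K=K'+\log_2J+\log_2n+b\ge J,\qquad L=O(\ln J).
\end{equation}

Let $q^*$ be the limit of (\ref{se}) with $\epsilon=0$. By Lemma \ref{lem:basic},
\begin{equation}
g^{-1}(q_l^*)=\frac KR\Phi_l(q^*)\qquad\text{whenever }q_l^*<1. \label{fp}
\end{equation}

\subsection{Selector and pilot units}

Let $\mathcal E$ be an event determined by units other than $l$ whose limiting overlap is $1$. Suppose that
\begin{equation}
\E[Y1_{\mathcal E}|U_l]=\alpha+\beta\sgn U_l .
\end{equation}
If $q_l^*<1$, then (\ref{test}) with $T=Y1_{\mathcal E}\,\widehat{\sgn}{}'(P_l)$ gives $\Phi_l(q^*)\ge\beta^2\rho_{\sgn}'(q_l^*)$. This contradicts (\ref{fp}) when $K\beta^2/R>\bar a_{\sgn}$.

For a selector, take $\mathcal E$ to be the whole space. Pilot bits have mean zero. Averaging over the phase shows that data bits have mean exactly $2k/\pi-1\ne0$. Thus
\begin{equation}
|\beta|=(1-p-r)\,2^{-b}\,|2k/\pi-1|
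\end{equation}
is a positive constant, and the selectors have $q_l^*=1$ for large $J$.

For a unit in the majority, take $\mathcal E$ to be the event that the bit is a pilot. By symmetry, the correlation of a majority with each of its $L$ inputs is at least $1/L$. Hence $\beta\ge(1-p-r)2^{-b}/L$. Since $K/L^2\to\infty$, these units also have $q_l^*=1$ for large $J$.

\subsection{The decoding front}

For $a\ge\tau$, let $\mathsf q(a)=\inf\{q<1:a_f(q)\ge a\}$, with value $1$ if the set is empty. For $a<\tau$, let $\mathsf q(a)=0$. Fubini's theorem and (\ref{Af}) give
\begin{equation}
\int_0^\infty[1-\rho(\mathsf q(a))]\,da\le A+\tau. \label{fub}
\end{equation}
Consider the statement
\begin{equation}
\mathsf H(x):\qquad q_l^*\ge\mathsf q(xw_l^2)\quad\text{for every data unit }l.
\end{equation}
It is trivial for $x=\tau$. We shall show that $\mathsf H(x)$ implies $\mathsf H((1+\tau)x)$ whenever $\tau\le x\le x_1\equiv\bar a\,e^{\kappa(K'-m)}$. Then $\mathsf H(x)$ holds for some $x>x_1$, which gives $q_l^*=1$ for $l\le K'-m$. The other units have already been treated, so this will finish the proof.

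Assume $\mathsf H(x)$ for such an $x$, and put
\begin{equation}
D=\sum_{l=1}^{K'}w_l^2\,[1-\rho(\mathsf q(xw_l^2))].
\end{equation}
We claim that
\begin{equation}
\frac\tau{8\kappa}\le xD\le\frac{A+\tau}{(1-\tau)\kappa}. \label{Dbounds}
\end{equation}
By the choice of $m$, at least $\lceil1/\kappa\rceil$ data units have $xw_l^2<\tau$. Each of the first $\lceil1/\kappa\rceil$ of them contributes at least $\tau e^{-2}$ to $xD$, which proves the lower bound. For the upper bound, compare the $l$th term with the integral in (\ref{fub}) over $[xw_l^2e^{-\kappa},xw_l^2]$. The integrand is nonincreasing, and $1-e^{-\kappa}\ge(1-\tau)\kappa$.

We also have $e^{-\kappa K'}\le D\le1/\kappa$. The $J$ values of $\nu=\omega^2D$ therefore form a geometric progression of ratio $e^\kappa$ that spans $[1/\Lambda,\Lambda]$.

Fix a data unit $l$. There is nothing to prove unless $q_l^*<1$ and $(1+\tau)xw_l^2\ge\tau$. In that case $\mathsf H(x)$ gives $\tau/2\le xw_l^2\le\bar a$. By (\ref{Dbounds}), the number $\sigma=w_l/\sqrt D$ lies between two positive constants times $\sqrt\kappa$. These constants depend only on $f$ and $\tau$.

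We work at the following vector $q\le q^*$. It has $q_l=q_l^*$, overlaps $\mathsf q(xw_{l'}^2)$ on the other data units $l'$, and overlap $1$ on the three remaining groups. Write $\hat f_{l'}=\E[f(U_{l'})|P_{l'}]$ and
\begin{equation}
\theta=\phi+\omega\sum_{l'=1}^{K'}w_{l'}\hat f_{l'},\qquad
\varrho=\frac1{\sqrt D}\sum_{l'\ne l}w_{l'}\,[f(U_{l'})-\hat f_{l'}].
\end{equation}
Then $\theta$ and $\nu$ are functions of $P$, and
\begin{equation}
\omega z+\phi=\theta+\sqrt\nu\,\bigl(\varrho+\sigma[f(U_l)-\hat f_l]\bigr). \label{resid}
\end{equation}
The terms of $\varrho$ are independent and centered. A nonzero term has $xw_{l'}^2\le\bar a$, so it is $O(\sqrt\kappa)$ by (\ref{Dbounds}). The variance of $\varrho$ lies in $[1-\sigma^2,1]$. By the Berry--Esseen theorem, $\varrho$ converges in law to a standard Gaussian as $\kappa\to0$, uniformly in $J$, $x$ and $l$.

\subsection{The field acting on one block}

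Put $t_y(\theta,\nu)=\sqrt\nu\,\partial_\theta\ln\zeta_y(\theta,\nu)$ for $\nu\in[1/\Lambda,\Lambda]$, and $t_y=0$ for other $\nu$. We apply (\ref{test}) to
\begin{equation}
T=\hat f'(P_l)\,t_Y(\theta,\nu)\,1_{\rm data}.
\end{equation}
For $i=1,2$ define
\begin{equation}
\Gamma_i(u)=\kappa\sum_\nu\int_0^{2\pi}\frac{d\theta}{2\pi}\sum_yW\bigl(y|\chi_k(\theta+\sqrt\nu\,u)\bigr)\,t_y(\theta,\nu)^i ,
\end{equation}
where $\nu$ runs over the progression. At most $1+2\kappa^{-1}\ln\Lambda$ terms are nonzero. A shift of $\theta$ moves the dependence on $u$ into the smooth function $t_y$. Hence $\Gamma_i$ and its first two derivatives are bounded independently of $\kappa$, $J$ and $x$. Moreover,
\begin{equation}
\E\Gamma_1'(\xi)=\E\Gamma_2(\xi)=\kappa\sum_{1/\Lambda\le\nu\le\Lambda}\nu j(\nu),
\end{equation}
which is a Riemann sum for $\mathcal J$. We can therefore choose $\kappa$ so small that
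\begin{equation}
\E\Gamma_1'(\varrho+u)\ge(1-\tau)\mathcal J,\qquad
\E\Gamma_2(\varrho+u)\le(1+\tau)\mathcal J
\qquad\text{for }|u|\le2\sigma\|f\|_\infty. \label{clt}
\end{equation}

Condition on the Brownian paths of the data units. By (\ref{resid}), the conditional mean of $t_Y^i1_{\rm data}$ is
\begin{equation}
c_0\left[\Gamma_i\bigl(\varrho+\sigma[f(U_l)-\hat f_l]\bigr)+O(1/n)\right],\qquad c_0=\frac{1-2^{-b}}{\kappa J}. \label{cond}
\end{equation}
The error arises from replacing the average over $n$ phases by an integral. It is uniform, because the integrands have uniformly bounded variation. Since $\varrho$ is independent of $B_l$, for large $n$ we get
\begin{equation}
\E T^2\le c_0(1+2\tau)\mathcal J\rho'(q_l). \label{den}
\end{equation}

The estimate of $\E[T(U_l-P_l)]$ must remain valid as $q_l\to1$. From the exact conditional mean with $i=1$, subtract its value with $f(U_l)$ replaced by $f(P_l)$. The subtracted term is independent of $U_l-P_l$, so it contributes nothing. The difference vanishes when $f(U_l)=f(P_l)$. Otherwise $\sigma|f(U_l)-f(P_l)|$ is bounded below by a positive constant that does not depend on $J$, $x$ or $l$.

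Average the difference over the other data units. By (\ref{clt}), (\ref{cond}) and the mean value theorem, for large $n$ the result is $f(U_l)-f(P_l)$ times a factor of at least $c_0\sigma(1-2\tau)\mathcal J$. Because $f$ is nondecreasing,
\begin{equation}
\hat f'(P_l)\,(U_l-P_l)\,[f(U_l)-f(P_l)]\ge0,
\end{equation}
and Gaussian integration by parts shows that this quantity has mean $(1-q_l)\rho'(q_l)$. Thus
\begin{equation}
\E[T(U_l-P_l)]\ge c_0\sigma(1-2\tau)\mathcal J(1-q_l)\rho'(q_l). \label{num}
\end{equation}

Equations (\ref{test}), (\ref{den}) and (\ref{num}) give $\Phi_l(q)\ge(1-6\tau)c_0\sigma^2\mathcal J\rho'(q_l)$. We now use $q\le q^*$ and $K\ge J$, together with (\ref{fp}), (\ref{Jcal}), (\ref{Dbounds}) and (\ref{tau}), to obtain
\begin{equation}
\frac{g^{-1}(q_l^*)}{\rho'(q_l^*)}\ge\frac{(1-9\tau)\,2C\ln2}{R(A+\tau)}\,xw_l^2\ge(1+\tau)\,xw_l^2 .
\end{equation}
It follows that $q_l^*\ge\mathsf q((1+\tau)xw_l^2)$. This proves $\mathsf H((1+\tau)x)$, and with it Proposition \ref{prop:ach}.

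\section{State evolution for tree-like networks}\label{app:se}

We use the following case of the universality theorem of Wang, Zhong and Fan for rectangular matrices \cite{WZF}. Let $X$ be an $M\times N$ matrix with independent uniform entries $\pm N^{-1/2}$, where $N/M\to R$. Consider finitely many iterates
\begin{equation}
\bm P^t=X\bm m^t-\sum_{i<t}\E\Bigl[\frac{\partial m^t}{\partial H^i}\Bigr]\bm T^i,\qquad
\bm H^t=X^{\mathsf T}\bm T^t-\frac1R\sum_{i\le t}\E\Bigl[\frac{\partial T^t}{\partial P^i}\Bigr]\bm m^i . \label{amp}
\end{equation}
Here $\bm m^t$ is an entrywise Lipschitz function of $\bm H^1,\ldots,\bm H^{t-1}$, and $\bm T^t$ is one of $\bm P^1,\ldots,\bm P^t$. Both may also depend on side variables that are independent of $X$ and whose empirical laws converge, with all moments, to sub-Gaussian laws.

The theorem states that the joint empirical laws of the rows converge in Wasserstein-2 distance. In the limit, the $P^t$ and the $H^t$ are centered Gaussian families, independent of the side variables, with covariances $\E m^im^t$ and $R^{-1}\E T^iT^t$. The expectations in (\ref{amp}) refer to these limits. The covariance matrices are assumed nonsingular.

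For functions with bounded continuous derivatives, the last assumption can be dropped. Add a small multiple of a fresh Gaussian side variable to each $m^t$ and $T^t$, and let the multiple tend to zero. The iterates are stable because $\|X\|$ is bounded with probability tending to one, and the limiting recursion is continuous.

We apply the theorem to $X=K^{-1/2}(X_1,\ldots,X_K)$, with each $\bm m^t$ supported on one block. The side variables are the block labels, the message, the hint and the channel noise. The first $K$ products compute the true fields $X_l\bm s_l$, and the later ones are those of the decoder. The received bit is
\begin{equation}
y=\tfrac12(1+\F)\,y_++\tfrac12(1-\F)\,y_-,
\end{equation}
where the side variables $y_\pm$ are the channel outputs for the inputs $\pm1$. We extend the decoder's functions affinely in $y$. For the moment we replace $\F$ by a smooth approximation with values in $[-1,1]$ and bounded gradient.

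The correction terms in (\ref{amp}) are fixed linear combinations of earlier vectors. The decoder knows all of these vectors except the $\bm s_l$. Up to an invertible change of variables, it therefore sees the following.

(a) On block $l$, the products $X_l\bm m$ give Gaussian fields with covariances $\E mm'$, and with covariance $\E sm$ with $U_l$. Fields of different blocks are independent.

(b) The products $X_l^{\mathsf T}\bm T$ give observations with means $(K/R)\,\E[\partial T/\partial U_l]\,s$ and Gaussian noise of covariance $(K/R)\,\E TT'$.

For BP, suppose inductively that $\E sm_l^t=\E(m_l^t)^2=q_l^t$. By (a), $(U_l,P_l^t)$ has the law of $(B_l(1),B_l(q_l^t))$. Gaussian integration by parts gives $\E[\partial v_l/\partial U_l]=\Phi_l$, and the Fisher information identity gives $\E[\partial v_l/\partial P_l]=-\Phi_l$. The argument of $\tanh$ in (\ref{bp}) then has the law of $xs+\sqrt x\,\xi$, with $x=\epsilon+K\Phi_l(q^t)/R$. This gives (\ref{se}). The mean derivative of $\tanh$ is $1-q_l^{t+1}$, which is the correction coefficient used in (\ref{bp}).

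For a general first-order decoder we follow the reasoning of \cite{MW}. We claim that, after $i$ multiplications by transposes, the observations on block $l$ are equivalent to one Gaussian observation with SNR at most $g^{-1}(q_l^{i+1})$. For $i=0$ the SNR is $\epsilon$, and the claim holds.

If it holds for $i$, every function $m$ of the observations satisfies $(\E sm)^2\le q_l^{i+1}\E m^2$. By (a), the conditional mean of $U_l$ given the decoder's fields has variance $q_l'\le q_l^{i+1}$. The fields are equivalent to $B_l(q_l')$ together with independent noise. Integration by parts gives $\E[\partial T/\partial U_l]=\E[Tv_l(q')]$ for the next function $T$ and for all earlier ones. Taking the supremum over their linear combinations, the total SNR is
\begin{equation}
\epsilon+\frac KR\sup_T\frac{(\E[Tv_l(q')])^2}{\E T^2}\le\epsilon+\frac KR\Phi_l(q^{i+1})=g^{-1}(q_l^{i+2}).
\end{equation}
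This proves the claim, and with it the lower bound on the mean square error.

It remains to remove the smoothing. Let the approximations converge to $\F$ in Gaussian $L^2$. Since $\F$ is continuous almost everywhere, the central limit theorem and the law of large numbers show that the change in $\bm y$ is small in normalized Euclidean norm. The decoder's output is Lipschitz in $\bm y$, with a constant that does not depend on the approximation.

The limiting coefficients converge as well. Indeed, $\Phi_l\le1/(1-q_l)$ for every encoder. The last induction therefore bounds the conditional variance of $U_l$ below, uniformly in the approximation. We may then split off from $U_l$ an independent Gaussian component of fixed variance, and integrate by parts in that component. The resulting expression for $\E[\partial T/\partial U_l]$ is continuous in the covariances and in $\F\in L^2$. The identities above thus hold for $\F$ itself, which proves Proposition \ref{prop:se}.

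\end{document}
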